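# A Short Proof of Near-Optimality for Diagonally Dominant Element Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avron, Chen, Shklarski, and Toledo gave an algorithm that approximates a symmetric positive semidefinite $n$-by-$n$ matrix $A$ by a symmetric diagonally dominant matrix. If the null space of $A$ is spanned by the constant vector, the resulting generalized condition number is within a factor $n(n-1)/2<n^2/2$ of the best possible. If $A$ is nonsingular, the factor is $n^2$. We give a short, self-contained proof of both bounds. It rests on one observation: the algorithm gives each rank-one term the largest weight that keeps that term, by itself, below $A$. This replaces the reduction to singular values, the appeal to van der Sluis's scaling theorem, and the combinatorial analysis of null spaces. We also show that, for this algorithm and even $n$, both factors are sharp up to a relative error of $O(1/n)$.

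**Key words.** preconditioning, finite elements, diagonally dominant matrices, support theory, diagonal scaling

**AMS subject classifications.** 65F08, 65F35, 65N22

## 1. Introduction

Graph algorithms yield good preconditioners for symmetric diagonally dominant (SDD) matrices. To use them on a finite-element problem, one first replaces each element matrix by an SDD matrix. This paper is about proving that a particular inexpensive replacement is almost as good as any other.

The setting is a discretization $Kx=b$ of a scalar elliptic equation $\nabla\cdot(\theta\nabla u)=-f$. The stiffness matrix is a sum $K=\sum_e K_e$ of symmetric positive semidefinite (SPSD) matrices. Each $K_e$ vanishes outside a small $n_e$-by-$n_e$ block, and the null space of that block is spanned by the constant vector. The task is to find an SDD matrix $L_e$ with a small generalized condition number $\kappa(K_e,L_e)$.

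Haase, Langer, Reitzinger, and Schicho treated this task as an optimization problem [7]. Boman, Hendrickson, and Vavasis built $L_e$ from the geometry of the element and bounded $\kappa(K_e,L_e)$ in terms of mesh quality and the variation of $\theta$ [5].

Avron, Chen, Shklarski, and Toledo gave a purely algebraic construction [1]. Their main theoretical result, derived in sections 2.2–2.5 of that paper, is that the construction loses at most a factor $n_e^2/2$ against the best SDD approximation. They also cover nonsingular blocks, for which their argument gives $n_e^2$. Their proof, the only one known to us, combines four results:

1. a pseudoinverse formula that turns generalized eigenvalues into singular values [1, Lemma 2.5];
2. a lemma showing that the resulting rectangular matrix has full rank [1, Lemma 2.6];
3. van der Sluis's theorem on nearly optimal diagonal scaling [14, Theorem 3.5];
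4. Chen and Toledo's characterization of the null spaces of SDD matrices [6].

We prove the same bounds, for the same algorithm, without any of the four. An SDD matrix is a nonnegative combination of certain fixed rank-one matrices. Give each of these the largest weight that keeps it below the given matrix $A$, and let $L$ be the sum. No SDD matrix $B\preceq A$ can use a larger weight, so $B\preceq L$. No term of $L$ exceeds $A$, so $L\preceq mA$, where $m$ counts the nonzero terms. The Cauchy–Schwarz inequality shows that $L$ is exactly the matrix that the algorithm computes. Terms that are incompatible with the null space of $A$ receive weight zero automatically, so one argument covers singular and nonsingular matrices.

The ingredients have precedents. Comparing a competitor's weights one by one with the normalized weights, and paying for the number of terms, is the idea behind van der Sluis's theorem; see [8, section 7.3], and [9, section 3] for related bounds. The formula for the largest weight is the rank-one support theorem of Boman and Hendrickson [4]. For a graph Laplacian this weight is the reciprocal of an effective resistance [12, 15], a notion extended to finite elements in [2]. The rank-one expansion of SDD matrices is standard [13, section 4.1] and is also used in [1]. Our contribution is to describe the algorithm by the extremal property of its weights. Both halves of the bound then follow from a definition, and no reduction to a scaling problem is needed.

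Section 2 contains the entire proof, and the later sections are supplements. Section 3 derives the bound for the assembled preconditioner. Section 4 answers a question from [1] about scaling rank-deficient matrices. Section 5 shows that the factors are asymptotically sharp for this algorithm, and section 6 lists open problems.

## 2. Near-optimality of the element approximation

### 2.1. The statement

We discard the zero rows and columns of the element matrix and call the remaining $n$-by-$n$ block $A$, where $n\ge2$. All matrices are real. We write $X\preceq Y$ when $Y-X$ is SPSD, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $U^+$ for the pseudoinverse of $U$. A symmetric matrix $B$ is SDD if $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$.

**Definition 2.1.** *For nonzero SPSD matrices $A$ and $B$ with the same null space, $\kappa(A,B)$ is the least ratio $\beta/\alpha$ over all $\alpha,\beta>0$ such that $\alpha A\preceq B\preceq\beta A$.*

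This is the usual ratio of the extreme finite generalized eigenvalues of $(A,B)$, since those eigenvalues are the extreme values of $x^TAx/x^TBx$ outside the null space. Note that the inequalities $\alpha A\preceq B\preceq\beta A$ by themselves force the two null spaces to agree.

The algorithm draws on the $n^2$ edge and vertex vectors

$$
\mathcal Z=\{e_i-e_j: i<j\}\cup\{e_i+e_j: i<j\}\cup\{e_i: 1\le i\le n\}.
$$

It forms a matrix $Z$ whose $m$ columns are

- the $m=n(n-1)/2$ differences $e_i-e_j$, if $\operatorname{null}(A)=\operatorname{span}(\mathbf 1)$;
- all $m=n^2$ vectors in $\mathcal Z$, if $A$ is nonsingular.

It then factors $A=UU^T$, chooses a diagonal $D$ so that the columns of $U^+ZD$ have unit 2-norm, and returns

$$
L=ZDD^TZ^T=\sum_{z\text{ a column of }Z}\frac{zz^T}{\|U^+z\|_2^2}. \tag{2.1}
$$

Each $U^+z$ involves at most two columns of $U^+$, so the cost is one eigendecomposition and $O(n^3)$ further operations.

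**Theorem 2.2** (Avron, Chen, Shklarski, and Toledo [1]). *Let $A$ be SPSD, and assume that $\operatorname{null}(A)=\operatorname{span}(\mathbf 1)$ or that $A$ is nonsingular. Then the matrix $L$ in (2.1) is SDD, it has the same null space as $A$, and*

$$
\kappa(A,L)\le m\,\kappa(A,B)
$$

*for every SDD matrix $B$ with that null space. Here $m=n(n-1)/2$ in the singular case and $m=n^2$ in the nonsingular case.*

### 2.2. Giving every term its largest weight

Fix any nonzero SPSD matrix $A$. For a vector $z\neq0$, define

$$
w(z)=\max\{t\ge0:\ t\,zz^T\preceq A\}.
$$

The maximum exists because the set is closed, is bounded, and contains $0$.

**Lemma 2.3.** *Let $z_1,\dots,z_N$ be nonzero vectors, let $L=\sum_j w(z_j)z_jz_j^T$, and let $m$ be the number of nonzero terms in this sum. If $B=\sum_j b_jz_jz_j^T$, with all $b_j\ge0$, has the same null space as $A$, then so does $L$, and $\kappa(A,L)\le m\,\kappa(A,B)$.*

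*Proof.* Let $\kappa=\kappa(A,B)$, and rescale $B$ so that $\kappa^{-1}A\preceq B\preceq A$. Then $b_jz_jz_j^T\preceq B\preceq A$, so $b_j\le w(z_j)$ for every $j$. Each of the $m$ nonzero terms of $L$ is $\preceq A$. Hence

$$
\kappa^{-1}A\preceq B\preceq L\preceq mA. \qquad\blacksquare
$$

### 2.3. Computing the weights

**Lemma 2.4.** *Let $A=UU^T$ and $z\ne0$. Then $w(z)=\|U^+z\|_2^{-2}$ if $z\in\operatorname{range}(A)$, and $w(z)=0$ otherwise.*

*Proof.* The weight $w(z)$ is the largest $t$ such that $t(z^Tx)^2\le x^TAx$ for all $x$. If $z\notin\operatorname{range}(A)$, then $z^Tx\ne0$ for some $x\in\operatorname{null}(A)$, so $w(z)=0$. Otherwise $y=U^+z$ satisfies $Uy=z$ and $0\ne y\in\operatorname{range}(U^T)$. By Cauchy–Schwarz,

$$
(z^Tx)^2=(y^TU^Tx)^2\le\|y\|_2^2\;x^TAx,
$$

with equality when $U^Tx=y$. ∎

### 2.4. Diagonally dominant matrices

*Proof of Theorem 2.2.* The SDD matrices are exactly the nonnegative combinations of the matrices $zz^T$ with $z\in\mathcal Z$. Such combinations are SDD by the triangle inequality. Conversely, if $B$ is SDD and $s_{ij}=\pm1$ is the sign of $B_{ij}$ (either sign when $B_{ij}=0$), then comparing entries gives

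$$
B=\sum_{i<j}|B_{ij}|\,(e_i+s_{ij}e_j)(e_i+s_{ij}e_j)^T+\sum_i\Big(B_{ii}-\sum_{j\ne i}|B_{ij}|\Big)e_ie_i^T .
$$

The range of $A$ is $\mathbf 1^\perp$ or $\mathbb R^n$. In both cases, the vectors of $\mathcal Z$ that lie in it are precisely the $m$ columns of $Z$. By Lemma 2.4, the matrix (2.1) therefore equals $\sum_{z\in\mathcal Z}w(z)zz^T$, a sum with $m$ nonzero terms. At least one SDD matrix has the null space of $A$, namely $nI-\mathbf 1\mathbf 1^T$ or $I$. Lemma 2.3, applied to $\mathcal Z$, now gives the theorem. ∎

## 3. From the elements to the preconditioner

For completeness we derive the global bound of [1, sections 3–5]. The argument is the standard splitting argument of support theory [3], and we claim no novelty for it.

Assume that the nonzero block of each $K_e$ satisfies the hypothesis of Theorem 2.2, with factor $m_e$. Compute $L_e$ by (2.1), pad it with zeros, and scale it so that $L_e\preceq K_e\preceq\kappa(K_e,L_e)L_e$. Given a threshold $t$, let $E(t)$ be the set of elements with $\kappa(K_e,L_e)\le t$. By Theorem 2.2, this set includes every element that has some SDD approximation with generalized condition number at most $t/m_e$.

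Let $K_{\le t}$ and $L_{\le t}$ be the sums of the $K_e$ and the $L_e$ over $E(t)$, and let $K_{>t}=K-K_{\le t}$. The solver replaces $L_{\le t}$ by a sparser matrix $M$ and then adds back the remaining elements.

**Lemma 3.1.** *Suppose that $E(t)$ is nonempty and that $M$ is SPSD with the same null space as $L_{\le t}$. Let $\gamma=v^TK_{\le t}v/v^TMv$ for any $v\notin\operatorname{null}(M)$. Then*

$$
\kappa(K,\ \gamma M+K_{>t})\le t\,\kappa(L_{\le t},M).
$$

*Proof.* Summing over $E(t)$ gives $L_{\le t}\preceq K_{\le t}\preceq tL_{\le t}$. Hence $\alpha M\preceq K_{\le t}\preceq\beta M$ for some $\alpha,\beta>0$ with $\beta/\alpha=t\,\kappa(L_{\le t},M)$. Evaluating at $v$ shows that $\alpha\le\gamma\le\beta$. Since $K_{>t}$ is SPSD,

$$
\frac{\alpha}{\gamma}(\gamma M+K_{>t})\preceq K\preceq\frac{\beta}{\gamma}(\gamma M+K_{>t}). \qquad\blacksquare
$$

## 4. Column scaling without a rank assumption

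Section 8 of [1] asks whether van der Sluis's scaling remains nearly optimal for rank-deficient matrices. Lemma 2.3 shows that it does, among the scalings that preserve the range, which is the constraint imposed in [1]. Here $\kappa(F)$ denotes the ratio of the largest singular value of $F$ to the smallest nonzero one.

**Corollary 4.1.** *Let $F$ be a matrix of any rank with $m$ columns, all nonzero, and let the diagonal matrix $\tilde D$ scale them to unit 2-norm. Then $\kappa(F\tilde D)\le\sqrt m\,\kappa(FD)$ for every diagonal $D$ with $\operatorname{range}(FD)=\operatorname{range}(F)$.*

*Proof.* Let $A$ be the orthogonal projector onto $\operatorname{range}(F)$, and let $z_1,\dots,z_m$ be the columns of $F$. Lemma 2.4 with $U=A$ gives $w(z_j)=\|z_j\|_2^{-2}$. Lemma 2.3 thus applies with $L=F\tilde D^2F^T$ and $B=FD^2F^T$. Finally, $\kappa(A,XX^T)=\kappa(X)^2$ whenever $\operatorname{range}(X)=\operatorname{range}(F)$. ∎

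The corollary can also be deduced from the full-rank theorem by restricting to $\operatorname{range}(F)$.

## 5. The factors are asymptotically sharp

Shapiro showed that van der Sluis's bound is tight up to a constant for general matrices [11]. That does not settle the matter for the special vectors in $\mathcal Z$, so we give an example. As in [9, Proposition 3], one block spoils the top of the spectrum and another spoils the bottom.

**Lemma 5.1.** *Let $n\ge4$ be even. In each of the two cases of Theorem 2.2, there are matrices $A$ and SDD matrices $B$ with the same null space, depending on $\epsilon>0$, such that*

$$
\liminf_{\epsilon\to0}\frac{\kappa(A,L)}{\kappa(A,B)}\ge\Big(m-\frac n2\Big)\Big(1-\frac2n\Big).
$$

*Proof.* Let $k=n/2$ and $0<\epsilon<1$, and write $x\in\mathbb R^n$ as $x=(s,s+d)$ with $s,d\in\mathbb R^k$. Let $J=\mathbf 1\mathbf 1^T/k$, a projector of order $k$. Set $P=I-J$ in the singular case and $P=I$ in the nonsingular case. Let $v$ be the unit vector in the direction of $P(1,2,\dots,k)^T$, and let

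$$
C=vv^T+\epsilon^{-1}(P-vv^T),\qquad G=\epsilon^{-1}(I-J)+\epsilon^{-2}J .
$$

Define $A$ and $B$ by

$$
x^TAx=s^TCs+d^TGd,\qquad x^TBx=s^TPs+\epsilon^{-1}d^Td .
$$

Both have the required null space. The matrix $B$ is SDD, because its quadratic form is a nonnegative combination of terms $(x_i-x_j)^2$ and $x_i^2$. Also $B\preceq A\preceq\epsilon^{-1}B$, so $\kappa(A,B)\le\epsilon^{-1}$.

For a column $z=(z',z'')$ of $Z$ we have $z^Tx=\sigma^Ts+\tau^Td$, where $\sigma=z'+z''\in\operatorname{range}(P)$ and $\tau=z''$. The inequality $t(z^Tx)^2\le x^TAx$ does not depend on the choice of coordinates. We may therefore apply Lemma 2.4 in the coordinates $(s,d)$, with $U=C^{1/2}\oplus G^{1/2}$, to obtain

$$
\frac1{w(z)}=(\sigma^Tv)^2+\epsilon\,\sigma^T(P-vv^T)\sigma+\epsilon\,\tau^T(I-J)\tau+\epsilon^2\tau^TJ\tau .
$$

The $k$ columns $z=e_i-e_{k+i}$ have $\sigma=0$ and $\tau=-e_i$, so $w(z)\le\epsilon^{-1}k/(k-1)$. For each of the other $m-k$ columns, $\sigma$ has the form $e_i-e_j$ with $i\ne j$ or, in the nonsingular case only, $e_i+e_j$ (possibly with $i=j$) or $e_i$. The entries of $v$ are distinct, and they are positive in the nonsingular case. Hence $\sigma^Tv\ne0$, and $w(z)\to(\sigma^Tv)^{-2}$ as $\epsilon\to0$.

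Now take $x$ with $(s,d)=(v,0)$ and $y$ with $(s,d)=(0,\mathbf 1)$. As $\epsilon\to0$,

$$
x^TAx=1,\qquad x^TLx\to m-k,\qquad y^TAy=\frac{k}{\epsilon^2},\qquad y^TLy\le\frac{k^2}{\epsilon(k-1)}+O(1).
$$

Therefore

$$
\kappa(A,L)\ge\frac{x^TLx}{x^TAx}\cdot\frac{y^TAy}{y^TLy}\ge(1-o(1))\,(m-k)\Big(1-\frac1k\Big)\epsilon^{-1}. \qquad\blacksquare
$$

The lower bound equals $(n-2)^2/2$ in the singular case and $(n-\tfrac12)(n-2)$ in the nonsingular case. The latter exceeds $n^2/2$ for $n\ge6$. Thus the factor $n^2/2$, which [1] states for element matrices, does not carry over to nonsingular matrices for this algorithm.

## 6. Open problems

Three questions remain. The first is the exact worst-case loss of the algorithm, which in the singular case and for even $n$ lies between $(n-2)^2/2$ and $n(n-1)/2$. The second is whether matrices from standard families of finite elements come close to this loss; the matrices in section 5 were not derived from a mesh. The third is whether another explicit choice of weights, of similar cost, loses only a factor $o(n^2)$. The loss can be avoided by semidefinite programming, as Vavasis observed (see [1, section 2.1]), and reduced to a constant by iterative methods whose cost depends on the optimal condition number [10].

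## References

[1] H. Avron, D. Chen, G. Shklarski, and S. Toledo, *Combinatorial preconditioners for scalar elliptic finite-element problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 694–720.

[2] H. Avron and S. Toledo, *Effective stiffness: Generalizing effective resistance sampling to finite element matrices*, arXiv:1110.4437, 2011.

[3] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 930–951.

[4] E. G. Boman and B. Hendrickson, *Support theory for preconditioning*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 694–717.

[5] E. G. Boman, B. Hendrickson, and S. A. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008), pp. 3264–3284.

[6] D. Chen and S. Toledo, *Combinatorial characterization of the null spaces of symmetric H-matrices*, Linear Algebra Appl., 392 (2004), pp. 71–90.

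[7] G. Haase, U. Langer, S. Reitzinger, and J. Schicho, *Algebraic multigrid methods based on element preconditioning*, Int. J. Comput. Math., 78 (2001), pp. 575–598.

[8] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[9] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, arXiv:2008.01722, 2020.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265, 2023.

[11] A. Shapiro, *Upper bounds for nearly optimal diagonal scaling of matrices*, Linear and Multilinear Algebra, 29 (1991), pp. 145–147.

[12] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011), pp. 1913–1926.

[13] S. Toledo, *Lecture notes on support preconditioning*, arXiv:2112.01904, 2021.

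[14] A. van der Sluis, *Condition numbers and equilibration of matrices*, Numer. Math., 14 (1969), pp. 14–23.

[15] D. Zelazo and M. Bürger, *On the definiteness of the weighted Laplacian and its connection to effective resistance*, arXiv:1408.2187, 2014.
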